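# The Complexity of Earning Equilibrium Payoffs in Multiagent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiagent learners are often asked to earn the payoffs of a Nash equilibrium, without having to find or play one. We determine how much this relaxation saves in two-player games. We show that (1) doing at least as well as some equilibrium is PPAD-hard, (2) doing so within $\epsilon$ is equivalent to naming the color of some solution of a PPAD instance whose solutions have $\lceil 1/(2\epsilon)\rceil$ possible colors, and (3) doing so relative to a Pareto undominated equilibrium is NP-hard for every $\epsilon<1/2$ and easy at $\epsilon=1/2$. The equivalence in (2) also holds for approximating an equilibrium payoff. The colored problems form a hierarchy below PPAD that is strict under black-box reductions, and its first level is already hard under cryptographic assumptions. Conversely, an algorithm for any of these tasks yields a no-regret learner that sees only its own rewards and meets the corresponding guarantee in polynomially many rounds of self-play.

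## Introduction

A learner among other learners can be judged by the policy it settles on or by the rewards it collects. The first standard is demanding, since finding a Nash equilibrium is PPAD-hard even for two players. The second appears to be much easier. Agents may correlate their actions or take turns, and a linear program finds joint behavior whose total payoff is at least that of every equilibrium. This paper asks whether *each* agent can efficiently be given what an equilibrium would give it.

The question comes from Banerjee and Peng (2005), who studied three requirements of Powers and Shoham (2005). With high probability and after polynomially many rounds, a learner's average payoff should be nearly as large as

**Property 1:** the best response value, if the opponents are stationary,

**Property 2:** its payoff in some equilibrium that no other equilibrium Pareto dominates, if the opponents run the same algorithm, and

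**Property 3:** the minimax value, in every case.

Banerjee and Peng obtained Properties 1 and 3 from no-regret algorithms that observe nothing but their own rewards. They left Property 2 open, suggesting that it might be inherited from a convergent base algorithm, perhaps at the price of knowing the game. They also noted that fast convergence of payoffs does not in itself compute an equilibrium. This leaves open the possibility that equilibrium payoffs are cheap although equilibria are not.

We classify the cost of these payoffs. Let rewards lie in $[0,1]$. Allow any correlated behavior, and allow each of two players to fall short of the benchmark by $\epsilon$ or to exceed it by any amount. With $k$ actions per player, the results are as follows.

| Benchmark | Shortfall $\epsilon$ | Complexity |
|---|---|---|
| Every equilibrium at once | $1/2$ | Polynomial time |
| Some equilibrium | Constant or inverse polynomial, below $1/2$ | Equivalent to End-of-Line with $\lceil 1/(2\epsilon)\rceil$ colors |
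| Some equilibrium | At most $2^{-k^a}$, for fixed $a>0$ | Equivalent to finding an equilibrium |
| An undominated equilibrium | Any constant below $1/2$ | NP-hard |

The number of colors in the second row is exact. We prove that each additional color makes the problem strictly harder for black-box reductions. In that sense the difficulty rises whenever $\epsilon$ drops below one of $1/2, 1/4, 1/6,\dots$

The hardness results apply even to learners that know both matrices and see all actions. We also show that two players need almost none of that information. If computation is free, their own rewards suffice for all three properties, with one unavoidable qualification when a player's payoff ignores the other's action.

## Multiagent Reinforcement Learning

We consider a repeated game between a row player and a column player, with rational $k\times k$ matrices $\mathbf R_1,\mathbf R_2$ whose entries lie in $[0,1]$. Player $i$ has expected payoff $V_i(\mu)$ under a distribution $\mu$ on joint actions, and $V_i(\boldsymbol\pi,\boldsymbol\rho)$ under independent mixed policies.

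**Definition 1** *A pair $(\boldsymbol\pi,\boldsymbol\rho)$ is a $\lambda$-equilibrium if neither player can gain more than $\lambda$ by deviating. It is $\lambda$-supported if every action in use is within $\lambda$ of a best response. An equilibrium is a $0$-equilibrium. It is weakly efficient if no equilibrium is strictly better for both players.*

Undominated equilibria are weakly efficient. We will also use correlated equilibria. They form a polytope with polynomially many constraints that contains all equilibria, and in them no player gains by switching to a fixed action.

**Definition 2** *The problem* Earn$(\epsilon)$ *asks for a distribution $\mu$ such that, for some equilibrium $(\boldsymbol\pi,\boldsymbol\rho)$,*
$$V_i(\mu)\ge V_i(\boldsymbol\pi,\boldsymbol\rho)-\epsilon,\qquad i=1,2.$$
*The problem* Value$(\epsilon)$ *asks for a number within $\epsilon$ of the row player's payoff in some equilibrium.*

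Neither problem asks for the equilibrium itself. Learners that earn equilibrium payoffs in self-play solve Earn, because we can simulate them and output the empirical distribution of their joint actions.

In End-of-Line, the defining problem of PPAD (Papadimitriou 1994), successor and predecessor circuits describe a directed graph on $\{0,1\}^n$ with in-degrees and out-degrees at most one. The vertex $0^n$ has an outgoing edge and no incoming edge. An *end* is any other vertex with exactly one edge, and the task is to find one.

**Definition 3** *In* EOL$[m]$ *the input is an End-of-Line instance and a circuit that gives each vertex a color in $\{0,\dots,m-1\}$. The task is to output the color of some end.*

Two problems are *equivalent* if each reduces to the other in polynomial time.

## Related Work

Two lines of work bear on Property 2. The first designs learning rules. The Metastrategy of Powers and Shoham (2005) uses both matrices and observes actions. Rules that use only rewards can select efficient pure equilibria (Pradelski & Young 2012), efficient action profiles (Marden, Young, & Pao 2014) or, given a common random signal, efficient coarse correlated equilibria (Borowski, Marden, & Shamma 2015). These guarantees are asymptotic and assume interdependent payoffs. They concern total welfare, and in general do not give each player its share of a Nash equilibrium.

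The second line studies complexity. Finding an equilibrium is PPAD-complete (Daskalakis, Goldberg, & Papadimitriou 2009; Chen, Deng, & Teng 2009), and a recent preprint treats games with a unique equilibrium (arXiv:2612.13114). These results concern strategies. For three players, Etessami and Yannakakis (2010) show that roughly approximating one equilibrium probability is as hard as the square-root sum problem. Optimizing payoffs over equilibria is NP-hard, even approximately (Gilboa & Zemel 1989; Conitzer & Sandholm 2008). That does not prevent players from *exceeding* those payoffs out of equilibrium, and the learning criteria allow them to do so.

The closest results use minimax values as the benchmark. Littman and Stone (2005) give both players at least their minimax values in polynomial time, while Borgs *et al.* (2010) prove hardness for repeated games with three players. We show that two players already face hardness when the benchmark is a Nash payoff.

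The gap between one bit of a solution and a whole solution was studied by Fenner *et al.* (2003), and a hierarchy by number of outputs, for partial functions, by Naik *et al.* (1998). Our black-box model follows Beame *et al.* (1998). To our knowledge, the hierarchy EOL$[m]$ and its relation to equilibrium payoffs are new.

## Augmenting a Game

Our reductions start from a game with very small payoffs whose equilibria carry out a computation. We then augment it with a second game that divides a fixed prize according to the result. Every equilibrium must yield a valid result, since one stray equilibrium with low payoffs would make Earn trivial.

A *network* has nodes $v=1,\dots,N$, each with an integer affine form $\ell_v(p)=c_v+\sum_w c_{vw}p_w$. Its weight $W\ge1$ bounds $|c_v|+\sum_w|c_{vw}|$ for all $v$. At a point $p\in[0,1]^N$, node $v$ is *forced to 1* if $\ell_v(p)\ge1$ and *forced to 0* if $\ell_v(p)\le-1$. The point is a *solution* if every forced node has its forced value.

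The forms $2p_u+2p_w-3$ and $1-2p_u$ implement AND and NOT. A network can therefore contain any Boolean circuit, and all gates of that circuit are forced whenever its inputs are Boolean.

**Lemma 1** *Given an End-of-Line instance and a Boolean circuit $\chi$ on its vertices, we can build in polynomial time a network of polynomial weight with designated output nodes. In every solution, the outputs are forced to the bits of $\chi(v)$ for some end $v$.*

**Proof :** Chen, Deng and Teng (2009) reduce End-of-Line in polynomial time to the following problem. A circuit gives each $q\in\{0,\dots,7\}^d$ a label $z(q)\in\{-\mathbf 1,e_1,\dots,e_d\}$. Their boundary rule implies
$$z_i(q)\ge0\ \text{ if } q_i=0,\qquad z_i(q)\le0\ \text{ if } q_i=7. \tag{1}$$
The task is to find $d+1$ points of one unit cube with distinct labels. A polynomial-time decoder turns such points into an end. We number the labels $0,\dots,d$, with $0$ standing for $-\mathbf 1$.

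Like those authors, we average labels sampled along a diagonal. We spread the samples over a whole cell, which will let us name in advance $d+1$ samples that are evaluated correctly.

Let $h=4d(d+1)+4$ and $M=(d+1)h$. Create nodes $p_1,\dots,p_d$ and put $x_i=7p_i$. For $s=0,\dots,M-1$ define
$$q^s=\lfloor x+(s/M)\mathbf 1\rfloor .$$
Call $s$ *clean* if every $x_i+s/M$ is at distance at least $1/(4M)$ from the integers. Each coordinate spoils at most one sample, so at most $d$ samples are not clean.

Add nodes with forms $4M(x_i+s/M-l)$ for $l=1,\dots,7$. For clean $s$ they are forced to a unary encoding of $q^s$. Feed them to a circuit with outputs $o_{s,0},\dots,o_{s,d}$ that indicate the label of $q^s$. Give $p_i$ the form $\sum_s(o_{s,i}-o_{s,0})$.

Fix a solution, and let $n_j$ count the clean samples with label $j$. The form of $p_i$ is within $d$ of
$$n_i-n_0=\sum_{s\text{ clean}}z_i(q^s).$$
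If this exceeds $d$, then $p_i=1$ and every $q^s_i$ is 7, contradicting (1). If it is below $-d$, then every $q_i^s$ is 0, again contradicting (1). So $|n_i-n_0|\le d$ for all $i$. Since $\sum_j n_j\ge M-d$, some $n_j$ is at least $h$. Hence all of them are at least $h-2d$.

As $s$ increases, each coordinate of $q^s$ rises at most once, by one. The sequence thus stays in one unit cube and has at most $d+1$ constant runs. All labels occur, so there are exactly $d+1$ runs, with distinct labels and lengths at least $h-2d$.

Number the runs from 0. Run $j$ starts no later than $jh+2d(d+1)$ and ends no earlier than $(j+1)h-2d(d+1)-1$. It therefore contains $s_j=jh+h/2$ and both $s_j\pm1$. This puts each $x_i+s_j/M$ at distance at least $1/M$ from the integers, so $s_j$ is clean.

In every solution, then, the nodes of the fixed samples $s_0,\dots,s_d$ are forced to encode $d+1$ points of a unit cube with distinct labels. Feed them to the decoder, followed by $\chi$. ■

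Next we turn a network into a game $G$. The construction combines the matching-pennies embedding used by Daskalakis, Goldberg and Papadimitriou (2009) with an imitation game (McLennan & Tourky 2010). Each player chooses a node and a bit. Let $H=12N^2W^2$. When the row plays $(v,a)$ and the column plays $(w,b)$, the payoffs are
$$G_1=-H\,[v=w]+a\,(c_v+Nc_{vw}b),\qquad G_2=2N\,[(v,a)=(w,b)].$$
They are at most $2H$ in absolute value.

**Lemma 2** *(a) Every $\frac12$-supported pair of $G$ determines a solution $p$ of the network. If $v$ is forced to $a$ at $p$, both players put probability zero on $(v,1-a)$ and at least $1/(4N)$ on $(v,a)$.*

*(b) Let $p$ be a Boolean solution in which every node is forced or has the zero form. Then some equilibrium of $G$ determines $p$.*

**Proof :** (a) The column's best response earns at least 1. So every action used by the column has row probability at least $1/(4N)$, and is therefore within $1/2$ of the row's best response.

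Let $\rho_w=\rho(w,0)+\rho(w,1)$. Compare, for the row, an action that the column uses at a node with largest $\rho_w$ and any action at a node with smallest $\rho_w$. This gives
$$\max_w\rho_w-\min_w\rho_w\le\frac{2NW+1/2}{H}\le\frac1{4NW}.$$
Hence $|N\rho_w-1|\le1/(4W)$ for all $w$.

Put $p_w=\rho(w,1)/\rho_w$. The row's advantage from $(v,1)$ over $(v,0)$ is $\ell_v$ evaluated at $(N\rho(w,1))_w$, which is within $1/4$ of $\ell_v(p)$. If $v$ is forced to $a$, then $(v,1-a)$ loses at least $3/4$. The row does not use it, so neither does the column. Thus $p_v=a$ and $\rho(v,a)\ge3/(4N)$, and it follows that $\pi(v,a)\ge1/(4N)$.

(b) Restrict both players to the actions $(v,p_v)$ and take an equilibrium of the restricted game. The estimates on $\rho_w$ still hold, so each deleted row action is no better than the retained action at its node. Each deleted column action earns zero. The pair is thus an equilibrium of $G$. ■

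We now describe the augmentation. The row chooses $(g,s)$ and the column chooses $(g',t)$, where $g,g'$ are actions of $G$ and $s,t$ are *claims*. Given a scale $\sigma>0$, *stakes* $F_1,F_2$ and nonnegative *fines* $D_1,D_2$, the payoffs are
$$\begin{aligned}R_1&=\sigma G_1(g,g')+F_1(s,t)-D_1(s,g'),\\ R_2&=\sigma G_2(g,g')+F_2(s,t)-D_2(t,g).\end{aligned}\tag{2}$$

Against a fixed opposing policy, a player's payoff is a function of its action in $G$ plus a function of its claim. Consequently, in a $\frac\sigma2$-supported pair, the marginals on $G$ are $\frac12$-supported and every claim in use is within $\sigma/2$ of the best claim. In an equilibrium, every claim in use is optimal. Conversely, an equilibrium of $G$, together with claims that are mutually optimal given the expected fines, is an equilibrium of (2).

Suppose the stakes lie in $[0,1]$ and every payoff is within $\kappa$ of its stake. We then *normalize* by $u\mapsto(u+\kappa)/(1+2\kappa)$. The new payoffs lie in $[0,1]$ and are within $2\kappa$ of the stakes.

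## Approximate Equilibrium Payoffs

To match an equilibrium, it is enough to know roughly which player it favors and by how much. The next lemma makes this precise.

**Lemma 3** *Let $I$ be a closed rational interval of length $4\epsilon$, and let $Q$ be the set of correlated equilibria with $V_1-V_2\in I$. If $Q$ is nonempty, we can find in polynomial time a $\mu\in Q$ with $V_i(\mu)\ge\max_QV_i-\epsilon$ for both players.*

**Proof :** Use linear programming to find $\mu_i$ maximizing $V_i$ over $Q$. Let $a=V_1(\mu_1)-V_1(\mu_2)$ and $b=V_2(\mu_2)-V_2(\mu_1)$. Both are nonnegative, and $a+b\le4\epsilon$. If $a+b=0$, take $\mu_1$. Otherwise take $\mu=(a\mu_1+b\mu_2)/(a+b)$. Each player then falls short by
$$\frac{ab}{a+b}\le\frac{a+b}4\le\epsilon.\qquad■$$

Taking $I=[-1,1]$ brings both players within $1/2$ of their best equilibrium payoffs in polynomial time. For smaller $\epsilon$ we have to choose among $\lceil1/(2\epsilon)\rceil$ intervals. The following theorem shows that this choice captures the difficulty exactly.

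**Theorem 1** *Let $\epsilon\in(0,1/2)$ be rational, either fixed or given with numerator and denominator in unary, and let $m=\lceil1/(2\epsilon)\rceil$. Then* Earn$(\epsilon)$, Value$(\epsilon)$ *and* EOL$[m]$ *are equivalent. Hardness persists if the benchmark may be any $\lambda$-equilibrium, for a suitable inverse polynomial $\lambda$.*

**Proof :** Finding an equilibrium of a two-player game reduces to End-of-Line (Papadimitriou 1994). Cover $[-1,1]$ by $m$ intervals of length $4\epsilon$. Color each end by the first interval that contains $V_1-V_2$ for the equilibrium it encodes. Given the color of an end, Lemma 3 solves Earn$(\epsilon)$, and its output is a correlated equilibrium. For Value$(\epsilon)$, cover $[0,1]$ by $m$ intervals of length $2\epsilon$, color by $V_1$, and return the midpoint.

For the converse, apply Lemma 1 with outputs $o_0,\dots,o_{m-1}$ that indicate the color of an end. Let the claims range over $\{0,\dots,m-1\}$, with stakes
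$$F_1(s,t)=\frac{\min(s,t)}{m-1},\qquad F_2(s,t)=1-\frac{\max(s,t)}{m-1}.$$
Note that $F_1+F_2\le1$. A player who claims $j$ is fined $4N\sigma$ when the opponent's action in $G$ is $(o_j,0)$. Set
$$\kappa=\frac18\left(\frac1{2(m-1)}-\epsilon\right),\qquad\sigma=\frac{\kappa}{3H}.$$
Since $m-1<1/(2\epsilon)$, both numbers are positive and at least inverse polynomial. Every payoff is within $\kappa$ of its stake.

Consider a $\frac\sigma2$-supported pair. By Lemmas 1 and 2 there is a color $c$ of an end such that claiming $c$ carries no fine, while every other claim carries an expected fine of at least $\sigma$.

Since $F_1$ is nondecreasing in $s$, the row uses no claim below $c$. Since $F_2$ is nonincreasing in $t$, the column uses no claim above $c$. Given $t\le c$, all claims $s\ge c$ have the same stake, so the row claims exactly $c$. Likewise the column claims exactly $c$. The stakes are therefore $(v_c,1-v_c)$, where $v_c=c/(m-1)$.

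Now normalize the game and take any $\lambda$-equilibrium, with $\lambda=(\sigma/12)^2$. Delete the actions that are more than $\sqrt\lambda$ worse than a best response, and rescale the remaining probabilities. Each policy moves by at most $\sqrt\lambda$ in total variation. The new pair is $3\sqrt\lambda$-supported, and its payoffs differ from the old ones by at most $2\sqrt\lambda\le\kappa$. Before normalization this pair is $\frac\sigma2$-supported. So the original $\lambda$-equilibrium has payoffs within $3\kappa$ of $(v_c,1-v_c)$, for a color $c$ of some end.

Suppose $\mu$ is within $\epsilon$ of matching these payoffs. As $V_1(\mu)+V_2(\mu)\le1+4\kappa$, we get
$$v_c-\epsilon-3\kappa\ \le\ V_1(\mu)\ \le\ v_c+\epsilon+7\kappa .$$
Since $\epsilon+7\kappa<1/(2(m-1))$, rounding $V_1(\mu)$ to the nearest multiple of $1/(m-1)$ recovers $c$. The same rounding works for an answer to Value$(\epsilon)$. ■

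Even two colors are powerful. If a problem with a unique answer reduces to End-of-Line, we can color each end by one bit of that answer and recover the bits one at a time. The Sink-of-Verifiable-Line problem is of this kind, and it is hard assuming subexponentially secure indistinguishability obfuscation and injective one-way functions (Bitansky, Paneth, & Rosen 2015). Under those assumptions, no polynomial-time algorithm solves Earn$(\epsilon)$ for any fixed $\epsilon<1/2$.

## Exact Equilibrium Payoffs

The game above needs one claim per color. With mixed claims, a single payoff can encode an entire end.

**Theorem 2** *Fix $a>0$. For $0\le\epsilon\le2^{-k^a}$, both* Earn$(\epsilon)$ *and* Value$(\epsilon)$ *are equivalent to End-of-Line. In particular, it is PPAD-hard to find any distribution that is at least as good for both players as some equilibrium.*

**Proof :** An equilibrium answers both problems, so only hardness needs proof. Apply Lemma 1 with outputs $o_1,\dots,o_n$ equal to the bits of an end, and a further output $o_0$ equal to 1. The claims are $0,\dots,n$, and the stakes are zero-sum:
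$$F_1(s,t)=-F_2(s,t)=2^{-s}\,[s=t].$$
The row pays no fines. The column is fined $8N$ when it claims $t$ and the row's action in $G$ is $(o_t,0)$. Take $\sigma=4^{-n}/(100H)$.

In an equilibrium, let $S$ be the set of $t$ for which $o_t$ is forced to 1. Claims in $S$ carry no fine. Any other claim carries an expected fine of at least 2, so it is strictly worse for the column than claiming 0. The claims thus form an equilibrium of the zero-sum game with the column restricted to $S$.

Let $Z=\sum_{t\in S}2^t$. Either player can guarantee the value $1/Z$ in that game by choosing $t\in S$ with probability $2^t/Z$. The equilibrium payoffs are therefore within $2H\sigma$ of $(1/Z,-1/Z)$.

Every joint action has total payoff at most $4H\sigma$. If $\mu$ is within $\epsilon'$ of matching the equilibrium, it follows that
$$|V_1(\mu)-1/Z|\le\epsilon'+6H\sigma .$$
Reciprocals of distinct positive integers below $2^{n+1}$ differ by more than $4^{-n}/4$. So for $\epsilon'\le0.06\cdot4^{-n}$ we can recover $Z$ by binary search, and its binary digits give an end. An answer to Value$(\epsilon')$ serves equally well.

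The payoffs lie in an interval of length at most $12N$. After scaling them to $[0,1]$, it suffices that $\epsilon\le4^{-n}/(200N)$. Duplicating actions polynomially many times makes $2^{-k^a}$ this small. ■

## Increasing Accuracy

One might hope to refine a coarse estimate by binary search, and so collapse the levels of Theorem 1. The obstacle is that different answers may refer to different solutions. We show that no black-box method overcomes it.

A black-box reduction faces a hidden colored instance on $\{0,1\}^n$. The *description* of a vertex consists of its color and its edges. A *certificate* consists of descriptions of at most $w$ vertices, together with one of $m\ge2$ answers. A *call* is a family of certificates such that every instance agrees with at least one of them. The oracle may return the answer of any certificate in the family that agrees with the hidden instance.

This covers a call to EOL$[m]$ on circuits that query the hidden instance. There, a certificate records what is read while verifying an end and computing its color. Reading one bit of the hidden instance is also a call. In a polynomial-time reduction, both $w$ and the number of calls are polynomial in $n$.

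**Theorem 3** *If a deterministic algorithm solves* EOL$[m+1]$ *with at most $q$ adaptive calls of this kind, whichever valid answers it receives, then $mqw\ge2^{n/2}/3$.*

**Proof :** Suppose $mqw<2^{n/2}/3$. We answer the calls while growing a single path from $0^n$, with all other vertices isolated. Some vertices are *frozen* and keep their colors. All path vertices are frozen except the last one, the *tip*. Initially the path has one edge.

To *probe* a call with color $c$, give all unfrozen vertices color $c$. Choose a certificate that agrees with the resulting instance and freeze the vertices it describes. If they include the tip $v$, extend the path by $v\to v'\to v''$, using two unfrozen isolated vertices, and freeze $v'$. In that case we call $v\to v'$ the certificate's *link*.

The construction has three properties.

- A link has both endpoints of its probe's color, and different links share no vertex.
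- No certificate describes an endpoint of a later link, because those endpoints were still unfrozen after its probe.
- A certificate agrees with the final instance if its own link, should it have one, is deleted and no other deleted link touches a vertex it describes.

For each call, probe $mqw$ times with each of the $m+1$ colors. For each color, select an answer that occurs at least $qw$ times. Two colors select the same answer, and we return it. In total at most
$$2+q(m+1)(mqw)(w+2)\le7(mqw)^2<2^n$$
vertices are frozen or placed on the path, so the construction never runs out of vertices.

Let the algorithm output $c^*$. Each call has at least $qw$ probes that gave the returned answer and used a color other than $c^*$. Going through the calls from last to first, choose one such probe whose link, if any, avoids the vertices described by the certificates already chosen. There are fewer than $qw$ such vertices and the links are disjoint, so a choice exists.

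Delete the chosen links and give the tip a color other than $c^*$. All chosen certificates agree with this instance, so every answer we returned is valid for it. Its ends are the tip and the endpoints of deleted links. None has color $c^*$, so the algorithm is wrong. ■

Finding an end solves EOL$[m+1]$, so the same bound applies to End-of-Line itself. By Theorem 1, PPAD-hardness of Earn at inverse polynomial accuracy would give a reduction from End-of-Line to EOL$[m]$ with polynomial $m$. No such reduction is black-box. This explains why Theorem 2 asks for so much precision.

## Undominated Equilibrium Payoffs

We return to Property 2 and take a weak reading of it. Let $U_i$ be the infimum of player $i$'s payoff over the weakly efficient equilibria. We ask only that each player approach its own $U_i$, even if the two values come from different equilibria.

**Theorem 4** *For every fixed $\epsilon<1/2$, finding $\mu$ with $V_i(\mu)\ge U_i-\epsilon$ for both players is NP-hard under Turing reductions. For $\epsilon=1/2$ it takes polynomial time.*

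**Proof :** The second claim follows from Lemma 3. For the first, take two CNF formulas $\varphi_1,\varphi_2$ on separate variables and build a network with the following nodes.

- Each variable has a node $p$ with the zero form.
- Its positive and negative literals have nodes with forms $4p-3$ and $1-4p$.
- Each clause has a violation node, with form $1-2\sum(\text{its literal nodes})$.
- Each $\varphi_j$ has a failure node $f_j$, with form $2\sum(\text{its violation nodes})-1$.

In any solution, call a variable true if its value exceeds $1/2$. Every false literal is then forced to 0. So if $\varphi_j$ is unsatisfiable, $f_j$ is forced to 1. Also, every Boolean assignment extends to a solution as in Lemma 2(b), with $f_j$ forced to 0 if the assignment satisfies $\varphi_j$.

The claims are $0,1,2$. For a small $\eta>0$, the stakes are $(1-\eta,\eta)$ if both players claim 1, $(\eta,1-\eta)$ if both claim 2, and zero otherwise. A player who claims $j\ne0$ is fined $8N\eta$ when the opponent's action in $G$ is $(f_j,1)$. Take $\sigma=\eta/(6H)$, so that $G$ contributes at most $\eta/3$ in absolute value.

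Suppose $\varphi_1$ is satisfiable and $\varphi_2$ is not. By Lemma 2(b) there is an equilibrium $E$ in which both players claim 1 and pay no fine. It gives the row at least $1-4\eta/3$ and the column at least $2\eta/3$.

Consider any weakly efficient equilibrium. Claim 2 carries an expected fine of at least $2\eta$. The row therefore never uses it, and then neither does the column. There are two cases.

- The column always claims 1. Then the row earns at least $1-\eta-8N\eta-\eta/3$.
- The column sometimes claims 0. Then 0 is an optimal claim, so the column earns at most $\eta/3$, which is less than in $E$. By weak efficiency, the row earns at least as much as in $E$.

In both cases the row earns at least $1-10N\eta$.

Normalize with $\kappa=9N\eta$. Then $U_1\ge1-3\kappa$, and total payoff never exceeds $1+4\kappa$. Any valid $\mu$ therefore satisfies
$$V_1(\mu)-V_2(\mu)\ge1-2\epsilon-10\kappa,$$
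which is positive for a suitable inverse polynomial $\eta$. The same argument gives $V_2(\mu)>V_1(\mu)$ if only $\varphi_2$ is satisfiable.

Comparing the two payoffs thus selects a satisfiable formula whenever one of the two is satisfiable. As Selman (1979) observed, this decides satisfiability. Substitute both values for a variable, keep the selected formula, and repeat until no variables remain. ■

## Self-play

We now show that solving these problems is all that two learners need to do. A learner knows whether it is the row or the column, the number $k$, and a bound $L$ on the bit length of the entries. It observes only its own rewards and knows neither matrix.

A player *hears* if, for some action of its own, its payoff varies with the opponent's action. The game is *coupled* if both players hear. Signaling through play is a familiar device (Hart & Mansour 2010). We combine it with the uniform exploration and reward estimates of Auer *et al.* (2002), which Banerjee and Peng also use.

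**Theorem 5** *Let $\mathcal A$ map each game to one of its correlated equilibria, and let $\alpha,\delta\in(0,1)$. There is a learner that calls $\mathcal A$ at most once and otherwise takes polynomial time per round, and a $T_0$ polynomial in $(k,L,1/\alpha,\ln(1/\delta))$, such that each of the following holds with probability at least $1-\delta$ for all $T\ge T_0$.*

*(a) Against any opponent, the learner's average payoff is at least that of the best fixed action in hindsight, minus $\alpha$.*

*(b) In self-play, the average payoffs are within $\alpha$ of those of $\mathcal A$'s output if the game is coupled, and of a weakly efficient equilibrium otherwise.*

**Proof :** The players first go through all $k^2$ joint actions in a fixed order. In self-play, each learns its own matrix and whether it hears.

A bit can then be sent in $k$ rounds. The sender cycles through its actions to send 1 and repeats one action to send 0. A receiver that hears holds an action whose payoff varies with the sender's action, and checks whether its reward stays constant. The column sends its matrix and the row replies with a plan. Both messages have fixed polynomial length. Let $\gamma=\alpha/20$ and $\Lambda=\lceil k^2/\gamma\rceil$. The plan is chosen as follows.

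- If the game is coupled, the row computes the output $\mu$ of $\mathcal A$. It sends a cycle of $\Lambda$ joint actions whose frequencies are within $\gamma$ of $\mu$ in total variation.
- Otherwise, a player who does not hear plans to repeat its first payoff-maximizing action. A hearing opponent learns this from the message it receives, and plans a best response. Let $\mu$ be the resulting pure equilibrium. It is weakly efficient, because one player gets its largest possible payoff.

A learner that receives a malformed message adopts an arbitrary plan.

From then on each player follows the plan, except that with probability $\gamma$ it explores uniformly. It estimates the total reward of each action as $k/\gamma$ times the rewards obtained while exploring that action. Put $B=k^2\gamma^{-3}\ln(20k/\delta)$. Suppose that after $t$ rounds of this phase, some estimate exceeds the player's actual total by more than
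$$9\gamma t+3(B+\Lambda).$$
The player then switches permanently to Exp3.P with doubling horizons. With probability $1-\delta/2$, that algorithm has regret $O(\sqrt{kT}\ln(kT/\delta))$ for all $T$ (Auer *et al.* 2002).

By the maximal form of Hoeffding's inequality, a martingale with increments in intervals of length $c$ ever exceeds $\gamma t+B$ with probability at most $\exp(-8\gamma B/c^2)$. Here $c\le k/\gamma$. So with probability at least $1-\delta/2$, all estimates stay within $\gamma t+B$ of the truth until a switch. In self-play, the same event can include that at most $3\gamma t+B$ of the first $t$ joint actions differ from the plan.

Against any opponent, the regret in this phase is therefore at most $10\gamma t+4(B+\Lambda)+1$. Adding the opening rounds and the regret after a switch proves (a).

In self-play, each player's actual total is within $4\gamma t+B+\Lambda$ of $tV_i(\mu)$. Since $\mu$ is a correlated equilibrium, no fixed action has total above $tV_i(\mu)+4\gamma t+B+\Lambda$. An estimate thus exceeds the actual total by at most $9\gamma t+3B+2\Lambda$. Nobody switches, and (b) follows. ■

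Part (a) and Azuma's inequality give Properties 1 and 3. If $\mathcal A$ returns an equilibrium of maximum total payoff, part (b) gives Property 2 in every coupled game. In other games "weakly efficient" cannot be strengthened to "undominated". A row player with constant rewards has no way to discover which of its actions the column prefers.

Call a learner *efficient* if $T_0$ and its computation through round $T_0$ are polynomial in the size of the game, $1/\alpha$ and $1/\delta$. Call a randomized algorithm efficient if it errs with probability at most $\delta$ in time polynomial in the input size and $1/\delta$.

**Corollary 1** *(a) An efficient learner whose self-play payoffs are at least those of a weakly efficient equilibrium, minus $\alpha$, exists if and only if* NP $\subseteq$ BPP.

*(b) Fix a rational $\epsilon\in(0,1/2)$. An efficient learner whose self-play payoffs are at least those of some equilibrium, minus $\epsilon+\alpha$, exists if and only if* EOL$[\lceil1/(2\epsilon)\rceil]$ *has an efficient randomized algorithm.*

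*Necessity holds even if the learners know both matrices and see all actions. Sufficiency holds for learners that see only their own rewards and also satisfy Properties 1 and 3.*

**Proof :** For necessity, simulate self-play and apply Theorem 4 or Theorem 1 to the empirical distribution. In (b), choose a rational $\alpha$ so small that $\lceil1/(2(\epsilon+\alpha))\rceil=\lceil1/(2\epsilon)\rceil$.

For sufficiency, apply Theorem 5. In (b), the procedure $\mathcal A$ comes from the proof of Theorem 1. In (a), maximizing total payoff over the equilibria with prescribed sets of usable best responses is a linear program. Some equilibrium of maximum total payoff therefore has polynomial bit length. It can be found with an NP oracle, which we can simulate if NP $\subseteq$ BPP. ■

## Conclusion

We have determined the cost of earning equilibrium payoffs in two-player games. Matching them exactly is as hard as finding an equilibrium. Matching them within $\epsilon$ is equivalent to End-of-Line with $\lceil1/(2\epsilon)\rceil$ colors, and matching undominated ones within any constant below $1/2$ is NP-hard. The self-play guarantee left open by Banerjee and Peng can thus be met from rewards alone in polynomially many rounds, but not with polynomial computation unless NP $\subseteq$ BPP.

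The results have three limitations. The hierarchy is proved strict only for deterministic black-box reductions, and an unconditional separation would imply P $\ne$ NP. The learner of Theorem 5 is for two players with noiseless rewards. Finally, our hard games use incentives of inverse polynomial size or smaller. If the benchmark may be any $\lambda$-equilibrium for a constant $\lambda$, quasi-polynomial time suffices (Lipton, Markakis, & Mehta 2003), and we leave open whether polynomial time does.
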